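# A SHORT PROOF OF THE RESIDUAL FORMULA ALONG THE GROUSE GEODESIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann, Peherstorfer and Willcox found a closed form for the masked least-squares residual along the descent geodesic of Grassmannian Rank-One Update Subspace Estimation (GROUSE). We prove their formula by checking one orthogonality relation and solving two scalar linear equations. The hypotheses are the same as theirs: the masked basis has full column rank, and the initial coefficient vector and residual are nonzero. The argument needs no update formula for projectors, inverses or matrix factorizations. It treats all step sizes at once and also yields the optimal coefficient vector along the whole geodesic.

**Key words.** Grassmann manifold; GROUSE; masked projection; rank-one updates; least-squares

**AMS subject classifications.** 65F20; 65K10

## 1. Introduction

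Reduced models often reconstruct a large state vector from a few of its entries by fitting those entries in a low-dimensional subspace. Gappy proper orthogonal decomposition [6] and discrete empirical interpolation [3] are standard examples. When the fit is poor, one may move the subspace. GROUSE [1] moves it along the Grassmann geodesic in the direction of steepest descent of the squared residual norm. The main theorem of Zimmermann, Peherstorfer and Willcox [11, Thm. 3] gives the residual vector along this curve in closed form. In particular, it identifies a step size at which the sampled entries are reproduced exactly.

*Main contributions.* We give a shorter proof of that theorem under the same rank and nondegeneracy hypotheses, listed in (A) below. We split the data vector explicitly into a vector in the updated masked subspace and a vector orthogonal to it. The splitting has two scalar unknowns, and the residual formula is the solution of the resulting $2\times2$ system. The same computation gives the optimal coefficients for every step size.

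*Context and related work.* To our knowledge, the only earlier proof of the full formula is the one in [11]. It first derives a rank-one update formula for orthogonal projectors [11, Lem. 2], using a factorization in the style of Brand [2], an auxiliary singular value decomposition (SVD) and an orthogonal completion. It then evaluates that formula along the geodesic, which involves a step-dependent normalization and a discussion of signs. None of these steps occurs below. The projector lemma is used again in [10], which also describes a Gram–Schmidt approach to updating an orthonormal basis. General update formulas for the pseudoinverse are due to Meyer [8] and Güttel et al. [7]. We do not use them.

The closest precursor of our argument is [11, App. A]. There, an ansatz with one scalar unknown locates the zero of the residual, and the authors point out that it does not give the residual at other step sizes. We remove this limitation by adding a second unknown. The direction of the residual, called $z$ below, already appears up to scaling in [11, eq. (20)]; what changes is how the formula is established. We also use the familiar fact that a rank-one geodesic moves only one basis direction. Dai, Milenkovic and Kerman [4, §III-F] used it to locate the extrema of masked residual norms, by projecting out the fixed directions. The step size that annihilates the residual also occurs in [9].

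*Notation and preliminaries.* Norms are Euclidean, and $St(n,p)=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}$. The orthogonal projection onto the column span of a matrix $Y$ is $\Pi_Y$. A *mask matrix* is a matrix whose columns are distinct canonical unit vectors. The only least-squares fact we need is the definition of $\Pi_Y$:

$$
b=Y\beta+e\ \text{ and }\ Y^Te=0\quad\Longrightarrow\quad b-\Pi_Yb=e. \tag{1}
$$

*Organization.* Section 2 fixes the setting. Section 3 contains the proof, its consequences, and an extension to partial subspace updates. Section 4 concludes.

## 2. Problem statement

Let $U_0\in St(n,p)$, $P\in St(n,m)$ and $b\in\mathbb R^m$. In the applications, $P$ is a mask matrix. Write $X=P^TU_0$, let $\alpha$ minimize $\|X\alpha-b\|$, and let $r=b-X\alpha$. We assume

$$
\operatorname{rank}X=p,\qquad X^Tb\neq0,\qquad r\neq0. \tag{A}
$$

In [11], the first condition is a standing assumption, the second is stated in the theorem, and the third is implicit in the division by $\|r\|$.

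Under (A), $\alpha=(X^TX)^{-1}X^Tb\ne0$, so we may set

$$
v=\frac{\alpha}{\|\alpha\|},\qquad q=\frac{r}{\|r\|},\qquad s_1=2\|r\|\|\alpha\|.
$$

The definition of $r$ and the normal equations then read

$$
b=\|\alpha\|Xv+\|r\|q,\qquad X^Tq=0. \tag{2}
$$

Abbreviate $c=\cos(ts_1)$ and $s=\sin(ts_1)$. The GROUSE geodesic [1], [5, §2.5.1] is represented by

$$
U(t)=U_0+\big((c-1)U_0v+sPq\big)v^T,\qquad t\in\mathbb R. \tag{3}
$$

Formula (3) is all that we use about this curve. The task is to determine the residual

$$
r(t):=b-\Pi_{P^TU(t)}b.
$$

## 3. Computing the residual along the geodesic

### 3.1. A direct derivation of the closed form

**Theorem 1.** *Assume* (A), *and set $h=(X^TX)^{-1}v$ and $\gamma=v^Th=\|Xh\|^2>0$. For every $t\in\mathbb R$,*

$$
r(t)=\frac{c\|r\|-s\|\alpha\|}{c^2+\gamma s^2}\,(cq-sXh). \tag{4}
$$

*In particular, let $X=Q\Sigma R^T$ be a thin SVD and let $g_p=-\Sigma^{-1}R^Tv$. Wherever $\tan(ts_1)$ is defined, the formula of* [11, Thm. 3] *holds:*

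$$
r(t)=\frac{\|r\|-\|\alpha\|\tan(ts_1)}{1+\tan^2(ts_1)\|g_p\|^2}\left(\frac{r}{\|r\|}-\frac{\tan(ts_1)}{\|\alpha\|}\,Q\Sigma^{-2}Q^Tb\right). \tag{5}
$$

*Proof.* Let $X_t=P^TU(t)$ and $z=cq-sXh$. Since $P^TP=I$, (3) gives

$$
X_tv=cXv+sq,\qquad X_ty=Xy\quad\text{for }y\perp v. \tag{6}
$$

From $X^Tq=0$ and $X^TXh=v$ we get $z^TX=-sv^T$ and $z^Tq=c$. By (6), $z^TX_tv=-cs+sc=0$, and $z^TX_ty=0$ for $y\perp v$. Hence $X_t^Tz=0$.

Since $h-\gamma v\perp v$, (6) also gives, for all $\lambda,\mu\in\mathbb R$,

$$
X_t\big(\mu v+\lambda s(h-\gamma v)\big)+\lambda z=(c\mu-\gamma s\lambda)Xv+(s\mu+c\lambda)q. \tag{7}
$$

By (2), the right-hand side equals $b$ if

$$
c\mu-\gamma s\lambda=\|\alpha\|,\qquad s\mu+c\lambda=\|r\|. \tag{8}
$$

This system has determinant $c^2+\gamma s^2>0$, and its solution has $\lambda=(c\|r\|-s\|\alpha\|)/(c^2+\gamma s^2)$. By (1), $r(t)=\lambda z$, which is (4).

Formula (5) is a change of notation. We have $Xh=Q\Sigma^{-1}R^Tv=-Qg_p$, so $\gamma=\|g_p\|^2$. Since $R^T\alpha=\Sigma^{-1}Q^Tb$, also $Xh=Q\Sigma^{-2}Q^Tb/\|\alpha\|$. Substitute these into (4) and divide numerator and denominator by $c^2$. ∎

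The proof also supplies the optimal coefficients, given in statement 1 below. Statements 2–5 recover [11, Cor. 4].

**Corollary 2.** *Assume* (A).

1. *For every $t$, the matrix $P^TU(t)$ has rank $p$, and the unique minimizer of $\beta\mapsto\|P^TU(t)\beta-b\|$ is*
$$
\alpha(t)=\frac{(c\|\alpha\|+\gamma s\|r\|)\,v+s\,(c\|r\|-s\|\alpha\|)\,(h-\gamma v)}{c^2+\gamma s^2}.
$$

2. *The residual norm is*
$$
\|r(t)\|=\frac{\big|c\|r\|-s\|\alpha\|\big|}{\sqrt{c^2+\gamma s^2}}.
$$
*It is continuous and $\pi/s_1$-periodic. It equals $\|r\|$ at $t=0$ and $\|\alpha\|/\sqrt\gamma$ at $t=\pi/(2s_1)$.*

3. *The first positive zero of the residual is*
$$
t^*=\frac1{s_1}\arctan\frac{\|r\|}{\|\alpha\|}.
$$

4. *At this zero, $\alpha(t^*)=\sqrt{\|\alpha\|^2+\|r\|^2}\;v$ and $U(t^*)\alpha(t^*)=U_0\alpha+Pr$.*

5. *The maximum of $\|r(t)\|$ is $\sqrt{\|r\|^2+\|\alpha\|^2/\gamma}$. For $t>0$, it is first attained at*
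$$
t_{\max}=\frac1{s_1}\left(\pi-\arctan\frac{\|\alpha\|}{\gamma\|r\|}\right).
$$

*Proof.* Let $y\perp v$ and $\kappa\in\mathbb R$. By (6), $X_t(y+\kappa v)=X(y+c\kappa v)+s\kappa q$, and the two summands are orthogonal. As $X$ is injective, the sum vanishes only if $y=0$ and $c\kappa=s\kappa=0$, so $\kappa=0$ as well. Thus $X_t$ has rank $p$. Inserting the solution of (8) into (7) gives statement 1.

Statements 2 and 3 follow from (4) and $\|z\|^2=c^2+\gamma s^2$.

At $t^*$ we have $\lambda=0$, so (8) becomes $c\mu=\|\alpha\|$ and $s\mu=\|r\|$, with $c,s>0$. Therefore $\mu=\sqrt{\|\alpha\|^2+\|r\|^2}$ and $U(t^*)\mu v=c\mu U_0v+s\mu Pq=U_0\alpha+Pr$. This is statement 4.

For statement 5, apply the Cauchy–Schwarz inequality to $(c,\sqrt\gamma\,s)$ and $(\|r\|,-\|\alpha\|/\sqrt\gamma)$. Equality holds exactly when $\tan(ts_1)=-\|\alpha\|/(\gamma\|r\|)$. ∎

*Remark 3.* The vector $z$ can be found without knowing (4). The residual lies in the span of $q$ and the columns of $X$, so it has the form $\eta q+Xu$. By (6), it is orthogonal to $Xy$ for all $y\perp v$. This forces $X^TXu$ to be a multiple of $v$, say $u=\xi h$. Orthogonality to $cXv+sq$ then reads $c\xi+s\eta=0$, so the residual is a multiple of $z$.

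### 3.2. Updating only some of the columns

The relation $v=\alpha/\|\alpha\|$ entered the proof of (4) only through the expansion of $b$ in (2). It can therefore be dropped.

**Corollary 4.** *Assume* (A). *Let $v\in\mathbb R^p$ be any unit vector, let $c=\cos\theta$ and $s=\sin\theta$ with $\theta\in\mathbb R$, and let*

$$
U=U_0+\big((c-1)U_0v+sPq\big)v^T.
$$

*Then $U\in St(n,p)$ and, with $h=(X^TX)^{-1}v$ and $\gamma=v^Th$,*

$$
b-\Pi_{P^TU}b=\frac{c\|r\|-s\,v^T\alpha}{c^2+\gamma s^2}\,(cq-sXh).
$$

*Proof.* The vector $Pq$ has norm one and satisfies $U_0^TPq=X^Tq=0$. Hence $U$ agrees with $U_0$ on $v^\perp$ and maps $v$ to a unit vector orthogonal to $U_0v^\perp$. So $U\in St(n,p)$.

Write $\alpha=y+(v^T\alpha)v$ with $y\perp v$. The vector $Xy=P^TUy$ lies in the column span of $P^TU$, so subtracting it from $b$ does not change the residual. Since $b-Xy=(v^T\alpha)Xv+\|r\|q$, the proof of (4) applies with $v^T\alpha$ in place of $\|\alpha\|$. ∎

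Let $\alpha_l$ consist of the last $l$ entries of $\alpha$, and suppose that $\alpha_l\ne0$. Choose $v=(0,\alpha_l^T)^T/\|\alpha_l\|$. Then the first $p-l$ columns of $U_0$ stay fixed and $v^T\alpha=\|\alpha_l\|$. The residual therefore vanishes at $\theta=\arctan(\|r\|/\|\alpha_l\|)$, which is [11, Cor. 10].

## 4. Summary and conclusion

Under the hypotheses (A), the residual formula of [11] follows from the relation $X_t^Tz=0$ and the identity (7). Together they reduce the least-squares problem at any point of the GROUSE geodesic to the $2\times2$ system (8). The denominator of the formula is the determinant of this system, and its solution gives both the residual and the optimal coefficients.
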